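# The inverse Fermat-Weber problem and its projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given weighted points in $\mathbb R^d$ and a target point, let $C$ be the least total change of the weights that turns the target into a Euclidean 1-median. We assume unit costs and allow weights to drop to zero. Let $\Delta$ be the largest cost of the same problem among all orthogonal projections of the instance to a line. We determine, for every $d$, the least constant $K_d$ such that $C\le K_d\Delta$ always holds. It equals 1 if and only if $d\le4$. Moreover, $K_5=1.8016\ldots$, $K_6=2$ and $K_d\sim\sqrt{\pi d/2}$. For total weight 1 and $\Delta\le\varepsilon\le1$, the worst-case cost is $\varepsilon\sqrt{\min\{d,\ln(e/\varepsilon)\}}$ up to absolute constant factors. Since $\Delta$ is determined by the total weight and the halfspace depth of the target, these are sharp upper bounds on the inverse cost in terms of depth.

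## 1 Inverse median problems and halfspace depth

In an *inverse median problem* the location is prescribed, and the data have to be adjusted as cheaply as possible to make it optimal. Burkard, Pleschiutschnig and Zhang [3] studied such problems on networks and in the rectilinear plane. Burkard, Galavii and Gassner [2] treated the Euclidean plane. They gave a greedy algorithm for unit costs when the target is not a given point, and a convex program when it is. Later variants include variable coordinates [1] and tropical distances [10]. These papers are concerned with computing the optimal cost.

Here we ask how large that cost can be. On a line the answer is immediate: one removes the surplus weight from the heavier side of the target. Suppose that every one-dimensional projection of an instance can be solved at cost at most $\Delta$, each with its own change of the weights. *Can the instance itself be solved at cost at most $\Delta$?*

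The case $\Delta=0$ is known. Zuo and Serfling [16] showed that a center of halfspace symmetry is a Euclidean 1-median; see Durier [5] for related results on Condorcet points. In general $\Delta$ can be read off from the halfspace depth of Tukey [12]. The closest quantitative work that we know concerns the resultant force at the target. Vardi and Zhang [14] defined a depth by the weight that has to be added *at the target itself*, and expressed it through this force. Singha, Kratz and Vadlamani [11] bounded the force in terms of halfspace depth, with a constant depending on the distribution. A small force does not imply a small inverse cost, however. Unit weights at $(\pm\cos\delta,\sin\delta)$ exert a force of length $2\sin\delta$ at the origin, yet both must be removed completely.

We show that, for unit costs and lower bounds zero, the answer to the question is affirmative exactly for $d\le4$, and we find the best constant in every higher dimension. The same threshold occurs in the Busemann-Petty problem [6]. As in Lutwak's approach [8] to that problem, the affirmative part rests on averaging the hypothesis against a positive measure. We use none of its results.

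Section 2 fixes the model and states the theorems. Section 3 treats targets different from the given points, gives an example in $\mathbb R^5$, and shows that the assumptions on costs and lower bounds cannot be dropped. Section 4 extends the bounds to a target that carries weight.

## 2 The inverse problem and its projections

Let the target $P_0$ be the origin of $\mathbb R^d$. Let $P_1,\dots,P_n\ne P_0$ have weights $w_i\ge0$ and upper bounds $\overline w_i\in[w_i,\infty]$. If $P_0$ is itself a given point, it has a weight $w_0$ and a bound $\overline w_0\ge w_0$. Otherwise we put $w_0=\overline w_0=0$. Write

$$W=\sum_{i=0}^n w_i,\qquad u_i=\frac{P_i}{\|P_i\|},\qquad R(w)=\sum_{i=1}^n w_iu_i .$$

The vector $R(w)$ is the *resultant force*. The subgradient condition for a convex function gives the classical criterion (see Kuhn [7]).

**Theorem 2.1.** *The point $P_0$ minimizes $P\mapsto\sum_{i=0}^n w_i\|P-P_i\|$ if and only if $\|R(w)\|\le w_0$.*

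Thus the optimal cost of the inverse Fermat-Weber problem with unit costs and lower bounds zero is

$$C=\min\Big\{\sum_{i=0}^n|w_i^*-w_i| \;:\; \|R(w^*)\|\le w_0^*,\ \ 0\le w_i^*\le\overline w_i\Big\}.$$

Except in Subsection 3.5, *instance* always refers to this model. The zero vector is feasible, so $C\le W$.

For $\theta\neq0$ let $C_\theta$ be the optimal cost after all points have been projected to the line $\mathbb R\theta$. Put

$$\Delta=\max_\theta C_\theta,\qquad S(\theta)=\sum_{i=1}^n w_i\operatorname{sgn}\langle\theta,u_i\rangle,\qquad I=\max_\theta|S(\theta)|.$$

We call $I$ the *imbalance*. The *halfspace depth* $D$ is the least weight of a closed halfspace containing $P_0$.

**Lemma 2.2.** $\Delta=(I-w_0)_+=(W-2D)_+$.

**Proof.** Let $Z(\theta)\ge w_0$ be the weight in $\theta^\perp$. The origin is a median of the projection if and only if $|S(\theta)|\le Z(\theta)$. A change of total size $t$ lowers $|S|-Z$ by at most $t$, and removing weight from the heavier side achieves this rate. Hence $C_\theta=(|S(\theta)|-Z(\theta))_+$.

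Call $\theta$ generic if it is orthogonal to no $u_i$. For generic $\xi$ and small $\eta>0$, the vectors $\theta\pm\eta\xi$ are generic, and $S(\theta)$ is the mean of $S(\theta\pm\eta\xi)$. So $I$ is attained at a generic $\theta$, where $Z=w_0$. The depth is also attained in a generic direction, and therefore $D=w_0+(W-w_0-I)/2$. □

Let $t_+^k$ mean $t^k$ for $t>0$ and $0$ otherwise. For $d\ge3$ define

$$G_d(\tau)=\gamma_d\int_0^\tau(1-s^2)_+^{(d-4)/2}\,ds,\qquad\text{with }\gamma_d\text{ such that }G_d(1)=1 .$$

If $\omega$ is uniform on the unit sphere of $\mathbb R^{d-1}$, then $\omega_1$ has density $G_d'/2$. Hence

$$G_d(\tau)=\mathbb E\operatorname{sgn}(\tau+\omega_1). \tag{1}$$

Let $V_d$ be the linear span of the functions $G_r$ with $3\le r\le d$ and $r\equiv d \pmod 2$. The following theorem is our main result.

**Theorem 2.3.** *Let $K_d$ be the least constant such that $C\le K_d\Delta$ for all instances in $\mathbb R^d$. Then $K_d=1$ if and only if $d\le4$. For all $d\ge4$,*

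$$K_d=\frac1{\gamma_d}\max\{F'(0): F\in V_d,\ |F|\le1\}. \tag{2}$$

*In particular, if $x_0=4.4934\ldots$ is the least positive root of $\tan x=x$, then*

$$K_5=\frac{\sqrt{1+x_0^2}-1}{2},\qquad K_{2m+4}=4^m\Big/\binom{2m}{m}\quad(m\ge0),\qquad K_d\sim\sqrt{\pi d/2}.$$

Two further theorems take the total weight into account. The first shows that a loss of order $\sqrt d$ requires $\Delta/W$ to be exponentially small in $d$.

**Theorem 2.4.** *Let $d\ge1$, $0<\varepsilon\le1$ and $N=\min\{d,\ln(e/\varepsilon)\}$. The supremum $\Gamma_d(\varepsilon)$ of $C$ over all instances in $\mathbb R^d$ with $W=1$ and $\Delta\le\varepsilon$ satisfies*

$$\tfrac15\,\varepsilon\sqrt N\le\Gamma_d(\varepsilon)\le6\,\varepsilon\sqrt N .$$

The second is informative for targets of small depth. It bounds the weight that can be kept.

**Theorem 2.5.** *For $d\ge4$ let $L_d=\max_{0\le s\le1}\frac{1+G_d(s)}{1+s}$. Every instance in $\mathbb R^d$ satisfies*

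$$W-C\ge\frac{W-\Delta}{L_d}=\frac{\min\{W,2D\}}{L_d},$$

*and $L_d$ cannot be replaced by a smaller positive constant.*

For example, $L_4=1$ and $L_6=9/8$, and $L_d<2$ for all $d$. All upper bounds on $C$ will be achieved by decreasing weights only. All examples showing sharpness remain valid when $w_1,\dots,w_n$ may be increased without limit.

An instance in $\mathbb R^d$ can be regarded as an instance in $\mathbb R^{d+1}$ with the same $C$ and $\Delta$. Hence $K_d$ and $\Gamma_d$ are nondecreasing in $d$. Clearly $K_1=1$.

## 3 The comparison for a target different from the given points

In this section $w_0=\overline w_0=0$, so $\Delta=I$. By the last remark we may assume $d\ge4$. We write $G=G_d$, $\gamma=\gamma_d$ and

$$k=\frac{d-4}2,\qquad m=\lceil k\rceil,\qquad \beta=k-m+1 .$$

Thus $\beta=1$ for even $d$ and $\beta=\frac12$ for odd $d$.

Let $C_0\ge C$ be the optimal cost when weights may only be decreased. It is the minimum of $\sum q_i$ subject to $\sum q_iu_i=R(w)$ and $0\le q_i\le w_i$. Linear programming duality gives

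$$C_0=\max_{\lambda\in\mathbb R^d}\Big(\langle\lambda,R(w)\rangle-\sum_i w_i(\langle\lambda,u_i\rangle-1)_+\Big)=\max_{\lambda\in\mathbb R^d}\sum_i w_i\min\{\langle\lambda,u_i\rangle,1\}. \tag{3}$$

### 3.1 The upper bound

The first lemma provides a function whose weighted sums are controlled by the imbalance.

**Lemma 3.1.** *For every $\lambda\in\mathbb R^d$ we have $\big|\sum_i w_iG(\langle\lambda,u_i\rangle)\big|\le I$.*

**Proof.** By continuity we may assume that $\lambda=a\mathbf e$, where $a>0$, $a\ne1$, and $\mathbf e$ is a unit vector parallel to no $u_i$. Write $u_i=x_i\mathbf e+u_i'$ with $u_i'\perp\mathbf e$, and put $s_i=x_i/\|u_i'\|$. Then $x_i=s_i/\sqrt{1+s_i^2}$.

Call a probability density $p$ on $\mathbb R$ *admissible* if it is the density of one coordinate of a rotation invariant random vector $Y$ in $\mathbf e^\perp\cong\mathbb R^{d-1}$. In this case $\mathbb E\operatorname{sgn}\langle\mathbf e+Y,u_i\rangle=2\int_0^{s_i}p$. Hence

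$$\Big|\sum_i w_i\cdot2\int_0^{s_i}p\Big|=|\mathbb E\,S(\mathbf e+Y)|\le I. \tag{4}$$

Rescaling preserves admissibility. For every integer $j\ge0$, the densities proportional to the following functions are admissible:

- $(1-s^2)_+^{k+j}$. Project the uniform distribution on the unit sphere of $\mathbb R^{d-1+2j}$ to $\mathbb R^{d-1}$.
- $(1+s^2)^{-3/2-j}$. Divide a standard Gaussian vector by the length of an independent standard Gaussian vector in $\mathbb R^{2j+2}$.

Let $g(s)=G(as/\sqrt{1+s^2})$, so that $g(s_i)=G(\langle\lambda,u_i\rangle)$. With $z=1-(a^2-1)s^2$ we have

$$g'(s)=\gamma a\,z_+^k\,(1+s^2)^{-k-3/2},\qquad 1+s^2=\frac{a^2-z}{a^2-1}.$$

If $a>1$, then $z\le1$ and $g'$ is a positive multiple of $z_+^k(1-z/a^2)^{-k-3/2}$. If $a<1$, then $z\ge1$ and $g'$ is a positive multiple of $z^{-3/2}(1-a^2/z)^{-k-3/2}$. In both cases the binomial series of the last factor has positive coefficients and converges wherever $g'\ne0$.

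Consequently $g'/2=\sum_jc_jp_j$ with admissible densities $p_j$ and $c_j\ge0$. Integration yields $\sum_jc_j=G(a)\le1$. Now (4) proves the lemma. □

Mixtures of truncated powers, as used here, are studied in Williamson [15].

Since $G_4(z)\ge\min\{z,1\}$ for all $z$, Lemma 3.1 and (3) already give $C\le I$ for $d\le4$. For larger $d$ we majorize $\min\{z,1\}$ by a *signed* combination of dilates of $G$. The construction follows the idea of Riesz [9], who proved Bernstein's inequality by an interpolation formula with alternating coefficients.

Let $\kappa$ be the point mass at 1 if $d$ is even. If $d$ is odd, let $\kappa$ have density $1/(\pi\sqrt{t-1})$ on $(1,\infty)$. For nodes $0<y_1<\dots<y_m<1$ define the finite signed measure

$$\nu=\sum_{j=1}^m\Big(\prod_{l\ne j}\frac{y_l}{y_l-y_j}\Big)(1-y_j)^{-\beta}\,\delta_{y_j}+\frac1t\Big(\prod_{j=1}^m\frac{y_j}{y_j-t}\Big)\kappa(dt). \tag{5}$$

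Its sign is $(-1)^{j-1}$ at $y_j$ and $(-1)^m$ on $[1,\infty)$.

**Lemma 3.2.** *The function $h(v)=\int(1-vy)_+^k\,\nu(dy)$ satisfies $h(v)=1$ for $0<v<1$, and $0\le h(v)\le1$ for $v>1$.*

**Proof.** For $d=4$ we have $\nu=\delta_1$ and the claim is clear. Let $m\ge1$, fix $v$, and put $f(y)=(1-y)^{-\beta}(1-vy)_+^k$ on $[0,1)$. Newton's interpolation formula, written with divided differences, gives

$$1=f(0)=\sum_{r=0}^{m-1}(-1)^ry_1\cdots y_r\,f[y_1,\dots,y_{r+1}]+(-1)^my_1\cdots y_m\,f[y_1,\dots,y_m,0]. \tag{6}$$

The sum over $r$ is the value at 0 of the polynomial interpolating $f$ at $y_1,\dots,y_m$. By Lagrange's formula, it equals the contribution of the atoms $y_j$ to $h(v)$.

Let $c=\beta(\beta+1)\cdots k$, a product of $m$ factors. Where $vy<1$, Leibniz's rule yields

$$\begin{aligned}f^{(m)}(y)&=c\sum_{r=0}^m\binom mr(1-y)^{-\beta-r}(-v)^{m-r}(1-vy)^{\beta-1+r}\\&=c\,(1-v)^m(1-y)^{-k-1}(1-vy)^{\beta-1}.\end{aligned} \tag{7}$$

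*Case $v>1$.* The functions $f,\dots,f^{(m-1)}$ are absolutely continuous and vanish on $[1/v,1)$, because $k-(m-1)=\beta>0$. By (7), $(-1)^mf^{(m)}\ge0$ almost everywhere. Integrating from $1/v$ gives $(-1)^rf^{(r)}\ge0$ for all $r\le m$. Hence all $m+1$ terms on the right of (6) are nonnegative, and the sum over $r$ lies in $[0,1]$. The part of $\nu$ on $[1,\infty)$ does not contribute to $h(v)$. Thus $0\le h(v)\le1$.

*Case $0<v<1$.* Put $\tilde f(y)=\int(1-vt)_+^k(t-y)^{-1}\kappa(dt)$. We claim that $\tilde f^{(m)}=f^{(m)}$ on $[0,1)$. For even $d$ this is immediate from (7), since $k=m$ and $c=m!$. For odd $d$ we use the beta integral

$$\int_a^b\frac{(t-a)^{p-1}(b-t)^{q-1}}{(t-y)^{p+q}}\,dt=\frac{B(p,q)\,(b-a)^{p+q-1}}{(a-y)^q(b-y)^p}\qquad(y<a<b)$$

with $a=1$, $b=1/v$, $p=\frac12$ and $q=k+1$. Here $p+q=m+1$, and we obtain

$$\tilde f^{(m)}(y)=\frac{m!\,B(\frac12,k+1)}{\pi}(1-v)^m(1-y)^{-k-1}(1-vy)^{-1/2}.$$

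The constant equals $\Gamma(k+1)/\Gamma(\frac12)=c$, which proves the claim. Therefore

$$f[y_1,\dots,y_m,0]=\tilde f[y_1,\dots,y_m,0]=\int\frac{(1-vt)_+^k}{t\prod_j(t-y_j)}\,\kappa(dt).$$

So the last term of (6) is the contribution of $[1,\infty)$ to $h(v)$, and $h(v)=1$. □

We choose the nodes by means of an alternating function. The elements of $V_d$ are odd, continuous and constant on $[1,\infty)$. Their derivatives on $(-1,1)$ are exactly the functions $Q(\tau^2)(1-\tau^2)^{\beta-1}$, where $Q$ is a polynomial of degree at most $m$.

**Lemma 3.3.** *There are $F_*\in V_d$ and $0<\tau_1<\dots<\tau_{m+1}=1$ such that $|F_*|\le1$ and $F_*(\tau_j)=(-1)^{j-1}$. For even $d$ one can take $F_*(\tau)=\sin((2m+1)\arcsin\tau)$ on $[-1,1]$.*

**Proof.** For even $d$ the stated function is an odd polynomial of degree $2m+1$ with the required alternation.

Let $d$ be odd. A nonzero element of $V_d$ has at most $m$ critical points in $(0,1)$. By Rolle's theorem it has at most $m$ zeros in $(0,1]$. Likewise, a nonzero element of the $m$-dimensional space $V_{d-2}$ has at most $m-1$ zeros there. So $V_{d-2}$ is a Haar space on $[\eta,1]$ for $0<\eta\le\frac12$.

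By the alternation theorem [4, Chapter 3], the error of the best uniform approximation to $G_d$ from $V_{d-2}$ on $[\eta,1]$ attains its maximal modulus at $m+1$ points with alternating signs. Normalize this error to maximal modulus 1. As $\eta$ varies, the resulting functions are bounded by 1 on $[\frac12,1]$, so they lie in a compact subset of $V_d$. They are therefore equicontinuous, and they vanish at 0. For small $\eta$ the normalized error thus has modulus less than 1 on $[0,\eta]$.

Every alternation point other than 1 is then a critical point. Hence the last one is 1. A change of sign, if necessary, completes the proof. □

For a finite signed measure $\mu$ on $[0,1]$ let $\|\mu\|$ be its total variation, and put $T_\mu f(\tau)=\int f(s\tau)\,\mu(ds)$. These operators commute. A product of two of them is again of this form, and total variation is submultiplicative. For $l>0$, one such operator is the average

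$$A_lf(\tau)=\frac1l\int_0^lf(e^{-t}\tau)\,dt .$$

Let $F\in V_d$. Then $\sup|A_l^mF|\le\sup|F|$, and $A_l^mF\to F$ uniformly as $l\to0$. Moreover,

$$(A_l^mF)'(0)=\Big(\frac{1-e^{-l}}l\Big)^mF'(0). \tag{8}$$

**Lemma 3.4.** *For every $F\in V_d$ and $l>0$ there is a finite signed measure $\mu$ on $(0,1]$ with $A_l^mF=T_\mu G$. If $d\ge6$ is even, $l=1/m$ and $F=\sum_{j=0}^ma_jG_{2j+4}$, then one can achieve $\|\mu\|\le4^m\sum_j|a_j|$.*

**Proof.** Differentiating $\tau(1-\tau^2)^{(r-4)/2}$ and integrating again shows that

$$G_{r-2}(\tau)=G_r(\tau)-\frac{\tau G_r'(\tau)}{r-3}\qquad(r\ge5).$$

It follows that

$$A_lG_{r-2}(\tau)=A_lG_r(\tau)-\frac{G_r(\tau)-G_r(e^{-l}\tau)}{(r-3)l}=T_{\mu_r}G_r(\tau),\qquad\|\mu_r\|\le1+\frac2{(r-3)l}.$$

Hence $A_l^mG_{d-2j}=A_l^{m-j}T_{\mu_{d-2j+2}}\cdots T_{\mu_d}G$ for $0\le j\le m$. The first assertion follows by linearity. In the situation of the second assertion, each of these products has total variation at most

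$$\prod_{i=1}^m\Big(1+\frac{2m}{2i+1}\Big)\le\prod_{i=1}^m\frac{m+i}{i}=\binom{2m}m\le4^m.\qquad\square$$

**Proposition 3.5.** $C_0\le\dfrac{F_*'(0)}\gamma\,I$.

**Proof.** Take $y_j=\tau_j^2$ in (5) and define

$$H(z)=\int_0^zh(s^2)\,ds=\frac1\gamma\int G(\sqrt y\,z)\,y^{-1/2}\,\nu(dy). \tag{9}$$

By Lemma 3.2, $H(z)=z$ on $[-1,1]$ and $0\le H'\le1$ almost everywhere. Hence $H(z)\ge\min\{z,1\}$ for all real $z$. By (3) and Lemma 3.1,

$$C_0\le\frac I\gamma\int y^{-1/2}\,|\nu|(dy).$$

It remains to evaluate the integral. For any $\Phi=T_\mu G$, equation (9) gives

$$\int\Phi(\sqrt y)\,y^{-1/2}\nu(dy)=\gamma\int H(s)\,\mu(ds)=\gamma\int s\,\mu(ds)=\Phi'(0).$$

By Lemma 3.4 this applies to $\Phi=A_l^mF_*$. Letting $l\to0$ and using (8), we get the same identity for $F_*$. Since $F_*(\sqrt y)$ is the sign of $\nu$ on its support,

$$\int y^{-1/2}|\nu|(dy)=\int F_*(\sqrt y)\,y^{-1/2}\nu(dy)=F_*'(0). \tag{10}$$

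This proves the proposition. □

### 3.2 Instances that approach the bound

The imbalance is invariant under invertible linear maps, whereas the cost is not. We exploit this by flattening an instance towards a hyperplane.

**Lemma 3.6.** *Let $\mu\neq0$ be a finite signed measure on $(0,1]$, let $W\ge\|\mu\|$, and let $\eta>0$. There is an instance in $\mathbb R^d$ of total weight $W$, with $w_0=\overline w_0=0$, such that*

$$I\le\sup|T_\mu G|+\eta\qquad\text{and}\qquad C\ge\int s\,\mu(ds)-\eta$$

*for every choice of $\overline w_1,\dots,\overline w_n$.*

**Proof.** Form a positive measure $\tilde\mu$ of mass $W$ on $[-1,1]$ from the positive part of $\mu$, the reflection of its negative part, and an atom at 0. Odd functions have the same integral against $\mu$ and $\tilde\mu$. Let $\rho$ be the product of $\tilde\mu$ with the uniform distribution on the unit sphere of $\mathbb R^{d-1}$. This is a measure on $\mathbb R\times\mathbb R^{d-1}$.

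For $\theta=(\tau,\theta')$ with $\|\theta'\|=1$, equation (1) gives

$$\int\operatorname{sgn}\langle\theta,P\rangle\,\rho(dP)=T_\mu G(\tau).$$

The directions with $\theta'=0$ give the limits for $\tau\to\pm\infty$.

Draw $n$ independent points $(s_i,\omega^{(i)})$ from $\rho/W$ and give each the weight $W/n$. By the theorem of Vapnik and Chervonenkis [13], empirical measures converge almost surely, uniformly over all open halfspaces. Together with the law of large numbers, this yields a sample with

$$I\le\sup|T_\mu G|+\eta,\qquad \sum_i w_is_i>\int s\,\mu(ds)-\eta .$$

Now put $P_i=(\delta s_i,\omega^{(i)})$ with $\delta>0$. This does not change $I$. The first coordinate of $u_i$ is $x_i=\delta s_i/\sqrt{1+\delta^2s_i^2}$, and $|x_i|\le\delta$. Every feasible $w^*$ satisfies $\sum w_i^*x_i=0$. Therefore

$$\sum_i|w_i-w_i^*|\ge\frac1\delta\sum_i(w_i-w_i^*)x_i=\sum_i\frac{w_is_i}{\sqrt{1+\delta^2s_i^2}}.$$

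For small $\delta$ the right-hand side exceeds $\int s\,\mu(ds)-\eta$. □

**Proposition 3.7.** *If $F\in V_d$ and $|F|\le1$, then $K_d\ge F'(0)/\gamma$.*

**Proof.** We may assume $F'(0)>0$. Choose $\mu$ with $T_\mu G=A_l^mF$. Then $\sup|T_\mu G|\le1$ and $\int s\,\mu(ds)=(A_l^mF)'(0)/\gamma$. Apply Lemma 3.6, let $\eta\to0$, and then let $l\to0$ in (8). □

Propositions 3.5 and 3.7 show that $F_*'(0)/\gamma$ is the best constant for the instances of this section. They also show that $F_*$ attains the maximum in (2). We now evaluate this constant.

For $d=2m+4$ we have $F_*'(0)=2m+1$. Hence

$$\frac{F_*'(0)}\gamma=(2m+1)\int_0^1(1-s^2)^m\,ds=4^m\Big/\binom{2m}m . \tag{11}$$

By the standard estimates for central binomial coefficients, this lies between $\sqrt{\pi m}$ and $2\sqrt m$ for $m\ge1$. It is asymptotic to $\sqrt{\pi m}$.

For $d=5$ substitute $\tau=\sin(\varphi/2)$ with $0\le\varphi\le\pi$. Then $V_5$ is spanned by $\varphi$ and $\sin\varphi$, and $\gamma_5=4/\pi$. The condition $F_*(1)=-1$ forces $F_*=b\sin\varphi-\varphi/\pi$. At the interior maximum $\varphi_1$ we have

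$$\pi b\cos\varphi_1=1,\qquad\pi b\sin\varphi_1=\pi+\varphi_1 .$$

Thus $0<\varphi_1<\pi/2$ and $\tan(\pi+\varphi_1)=\pi+\varphi_1$. So $\pi+\varphi_1=x_0$ and $\pi b=\sqrt{1+x_0^2}$. We obtain

$$\frac{F_*'(0)}{\gamma_5}=\frac\pi2\Big(b-\frac1\pi\Big)=\frac{\sqrt{1+x_0^2}-1}2=1.8016\ldots \tag{12}$$

### 3.3 Bounds involving the total weight

We begin with a bound that does not depend on the dimension.

**Proposition 3.8.** *If $I>0$, then $C_0\le6I\sqrt{\ln(eW/I)}$.*

**Proof.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and put $\Psi(z)=\mathbb E\operatorname{sgn}(z+\xi_1)$. For every $\lambda$,

$$\Big|\sum_iw_i\Psi(\langle\lambda,u_i\rangle)\Big|=|\mathbb E\,S(\lambda+\xi)|\le I. \tag{13}$$

Put $M=\lfloor\ln(eW/I)\rfloor\ge1$, $r=2M+2$ and $a=\sqrt{2M}/e$. Let $\chi$ be the length of a standard Gaussian vector in $\mathbb R^{r-1}$. By (1), $\Psi(z)=\mathbb E\,G_r(z/\chi)$. In particular $\gamma_r\,\mathbb E\chi^{-1}=\Psi'(0)=\sqrt{2/\pi}$.

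Let $H$ be the function (9) constructed for the dimension $r$, and define

$$\tilde H(z)=\frac{\mathbb E\,H(az/\chi)}{a\,\mathbb E\chi^{-1}}.$$

By (9) and (10), $\tilde H$ is an integral of dilates of $\Psi$ against a signed measure of total variation

$$\frac{2M-1}{a\,\gamma_r\,\mathbb E\chi^{-1}}=\sqrt{\frac\pi2}\,\frac{2M-1}{a}\le e\sqrt{\pi M}. \tag{14}$$

We have $0\le\tilde H'\le1$ everywhere. On $[-1,1]$ we have $\tilde H'\ge1-p$, where

$$p=\frac{\mathbb E[\chi^{-1}\mathbf 1_{\chi<a}]}{\mathbb E\chi^{-1}}=\int_0^{a^2/2}\frac{t^{M-1}e^{-t}}{(M-1)!}\,dt\le\frac{(M/e^2)^M}{M!}\le e^{-M}\le\frac IW .$$

As $\tilde H(0)=0$, it follows that $\min\{z,1\}\le\tilde H(z)+p$ for all $z$. Now (3), (13) and (14) give $C_0\le e\sqrt{\pi M}\,I+I\le6I\sqrt M$. □

**Proposition 3.9.** *The lower bound of Theorem 2.4 holds for every $d\ge1$.*

**Proof.** In this proof let

$$m=\min\Big\{\Big\lfloor\frac{d-4}2\Big\rfloor,\Big\lfloor\frac{\ln(1/\varepsilon)}{\ln84}\Big\rfloor\Big\}.$$

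Note that $\ln84<4.5$. If $m\le0$, then $N<6$. Two opposite points with weights $(1\pm\varepsilon)/2$ give $\Gamma_d(\varepsilon)\ge\varepsilon$, which suffices.

Let $m\ge1$. Then $N\le4.5m+5.5\le10m$. We work in dimension $2m+4\le d$. With $\sigma=1-\tau^2$ we have $F_*'(\tau)=(2m+1)Q_m(\sigma)$ on $(-1,1)$, where

$$Q_0=1,\qquad Q_1=4\sigma-3,\qquad Q_{j+1}=(4\sigma-2)Q_j-Q_{j-1}.$$

By induction, the absolute values of the coefficients of $Q_m$ sum to at most $7^m$. Since $\gamma_{2j+4}\ge1$, we get $F_*=\sum_ja_jG_{2j+4}$ with $\sum|a_j|\le(2m+1)7^m\le21^m$.

Lemma 3.4 with $l=1/m$, together with (8) and (11), yields a measure $\mu$ with

$$\|\mu\|\le84^m\le\frac1\varepsilon,\qquad\sup|T_\mu G_{2m+4}|\le1,\qquad\int s\,\mu(ds)\ge\frac{\sqrt{\pi m}}e .$$

Apply Lemma 3.6 to $\varepsilon'\mu$, with $0<\varepsilon'<\varepsilon$, $W=1$ and $\eta=\varepsilon-\varepsilon'$. Letting $\varepsilon'\to\varepsilon$, we obtain

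$$\Gamma_d(\varepsilon)\ge\frac{\varepsilon\sqrt{\pi m}}e\ge\frac{\varepsilon\sqrt{\pi N/10}}e\ge\frac{\varepsilon\sqrt N}5.\qquad\square$$

**Proposition 3.10.** *We have $W-C\ge W-C_0\ge(W-I)/L_d$. The resulting bound on $W-C$ fails for every smaller positive constant in place of $L_d$.*

**Proof.** For all real $z$,

$$1-G(z)\le L_d\,(1-\min\{z,1\}).$$

Indeed, both sides vanish for $z\ge1$. For $0\le z\le1$, concavity gives $G(z)\ge z$, and $L_d\ge1$. For $-1\le z\le0$ this is the definition of $L_d$. For $z<-1$ the left-hand side is 2 and the right-hand side is larger. Summation with (3) and Lemma 3.1 gives $W-I\le L_d(W-C_0)$.

For $d=4$, instances on a line show sharpness. Let $d\ge5$, and let $s\in(0,1)$ attain the maximum defining $L_d$. Fix $0<t<1$ and $0<q\le1-G(t)$. Take $\mu=\delta_1-q\delta_s$ and $W=1+q$. Considering $\tau\ge t$ and $0\le\tau<t$ separately, we find

$$0\le G(\tau)-qG(s\tau)\le1-qG(st).$$

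Lemma 3.6 gives instances with

$$W-C\le q(1+s)+\eta,\qquad W-I\ge q(1+G(st))-\eta .$$

Let $\eta\to0$ and then $t\to1$. □

### 3.4 Numerical example

A simple measure already shows the failure of $C\le\Delta$ in $\mathbb R^5$. Let $\mu=\delta_1-\delta_{1/2}$. The construction of Lemma 3.6 spreads weight about 1 over each of two unit 3-spheres, lying in the hyperplanes $x_1=\delta$ and $x_1=-\delta/2$.

On $[0,1]$ we have $G_5(\tau)=\frac2\pi(\tau\sqrt{1-\tau^2}+\arcsin\tau)$. The function $|G_5(\tau)-G_5(\tau/2)|$ is largest at $\tau=\pm2/\sqrt5$, where it equals

$$\frac2\pi\arctan\frac34=0.4096\ldots$$

On the other hand, $\int s\,\mu(ds)=\frac12$. Hence there is a finite instance in $\mathbb R^5$ whose projections can all be solved at cost less than $0.41$, while the instance itself costs more than $0.49$.

### 3.5 Remark on general cost coefficients and lower bounds

Both assumptions of the model are needed, even in the plane. For small $\delta>0$ take unit weights at $P_1=(0,1)$ and $P_{2,3}=(\pm\cos\delta,-\sin\delta)$, without upper bounds. The origin is interior to their triangle. Every projection is either optimal already, or becomes optimal when one of $P_2,P_3$ is deleted.

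In the plane, feasibility requires $w_1^*=(w_2^*+w_3^*)\sin\delta$. Suppose that $P_1$ has the cost coefficient $1/\sin\delta$, or alternatively the lower bound 1. Then every projection still costs at most 1, but the planar cost is at least

$$\frac{1-w_1^*}{\sin\delta}+w_2^*+w_3^*-2=\frac1{\sin\delta}-2 .$$

This is unbounded as $\delta\to0$.

There is also no reverse inequality to Theorem 2.3 for $d\ge2$. Unit weights at the vertices of an equilateral triangle centered at $P_0$ give $C=0$ and $\Delta=1$.

## 4 The comparison for a target that is a given point

Now let $w_0\ge0$ be arbitrary. As before, $C_0$ denotes the least total decrease of $w_1,\dots,w_n$ that makes the resultant force vanish. The results of Section 3 apply to $C_0$, with total weight $W-w_0$.

**Lemma 4.1.** *If $\Delta=0$, then $C=0$. Otherwise $C\le\frac\Delta I\,C_0$.*

**Proof.** We first recall a standard averaging argument. Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$ and $c=\mathbb E|\omega_1|$. By symmetry, $\mathbb E[\omega\operatorname{sgn}\langle\omega,u\rangle]=cu$ for every unit vector $u$. Hence, for every unit vector $\mathbf e$,

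$$c\,\langle R(w),\mathbf e\rangle=\mathbb E[\langle\omega,\mathbf e\rangle S(\omega)]\le cI .$$

So $\|R(w)\|\le I$. If $\Delta=0$, then $I\le w_0$, and $P_0$ is already a 1-median.

Otherwise put $t=\Delta/I=1-w_0/I$. Let $w'$ attain $C_0$. Keep $w_0$, and set $w_i^*=(1-t)w_i+tw_i'$ for $i\ge1$. Then $\|R(w^*)\|=(1-t)\|R(w)\|\le w_0$. Thus $w^*$ is feasible, and its cost is $tC_0$. □

**Proof of Theorems 2.3, 2.4 and 2.5.** For the upper bounds on $C$ we may assume $\Delta>0$. Then $\Delta\le I\le W$.

For $d\ge4$, Lemma 4.1 and Proposition 3.5 give $C\le(F_*'(0)/\gamma_d)\Delta$. Together with Proposition 3.7 this proves (2). The explicit values are (11) and (12). Since $K_d$ is nondecreasing, $K_1=K_4=1$ and $K_5>1$, we have $K_d=1$ exactly for $d\le4$. The asymptotic formula follows from (11) and monotonicity. This proves Theorem 2.3.

Next let $W=1$ and $\Delta\le\varepsilon$. By (11) and monotonicity, $K_d\le2\sqrt d$, so $C\le2\varepsilon\sqrt d$. Lemma 4.1 and Proposition 3.8 give

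$$C\le6\Delta\sqrt{\ln(e/I)}\le6\Delta\sqrt{\ln(e/\Delta)}\le6\varepsilon\sqrt{\ln(e/\varepsilon)},$$

because $x\sqrt{\ln(e/x)}$ increases on $(0,1]$. With Proposition 3.9 this proves Theorem 2.4.

Finally, Lemma 4.1 and Proposition 3.10 give

$$C\le\frac\Delta I\Big(\Big(1-\frac1{L_d}\Big)(W-w_0)+\frac I{L_d}\Big)\le\Big(1-\frac1{L_d}\Big)W+\frac\Delta{L_d}.$$

This is the inequality of Theorem 2.5. Its sharpness was shown in Proposition 3.10. □

## 5 Conclusion

We have compared the inverse Fermat-Weber problem, with unit costs and lower bounds zero, to its one-dimensional projections. Up to dimension four it is never more expensive than its most expensive projection. In these dimensions a target of halfspace depth $D$ can therefore be made a 1-median by decreasing weights while keeping total weight at least $\min\{W,2D\}$, just as on a line. From dimension five on this fails, and the exact loss is given by the Bernstein-type extremal problem (2).

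Theorem 2.4 determines the worst-case cost for a prescribed bound on $\Delta/W$ only up to absolute constants. We leave open whether $\sup_d\Gamma_d(\varepsilon)/(\varepsilon\sqrt{\ln(1/\varepsilon)})$ converges as $\varepsilon\to0$.
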